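# The missing data penalty of information criteria for Gaussian autoregressive models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The criteria $PDIO$, $AIC_{cd}$ and $BIC_{cd}$ replace the number of parameters by a trace computed from the *EM* algorithm. For an autoregression of order $k$, this trace has been simplified to $kn/n_{obs}$. We study its large sample limit $T_k$ when the series is a Gaussian autoregression of order at most $k$ and a fraction $p$ of it is observed, independently of its values. When values are deleted independently, the largest possible $T_k$ is exponential in $k$ for every $p<1$. It lies between $\max\{p^{-ak},C^{-k}p^{-4k/5}\}$ and $(k+1)p^{-k-1}$, where $a$ and $C$ are absolute constants. In the same setting, every order selection rule needs an exponentially long series to separate certain pairs of autoregressions that a single complete window separates. For a fixed series and a stationary mixing pattern in which every lag is observed, $T_k-T_{k-1}$ converges to a constant that we identify. This constant is never smaller than $p^{-2}$.

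**KEYWORDS** Autoregression; *EM* algorithm; Information criteria; Missing information; Order selection.

**MATHEMATICS SUBJECT CLASSIFICATION** 62M10; 62F12

## 1. Introduction

Suppose that the order of an autoregression is to be chosen from a series of length $n$ of which only $n_{obs}$ values were recorded. With complete data, the usual information criteria charge one unit of penalty per parameter. With incomplete data, Shimodaira (1994) and Cavanaugh and Shumway (1998) replaced the number of parameters by $\mathrm{trace}[I_{oc}I_o^{-1}]$, where $I_{oc}$ and $I_o$ are the complete and observed information matrices. The same trace enters the criterion of Shimodaira and Maeda (2018). For a correctly specified model, it measures the complete data Kullback–Leibler risk of the maximum likelihood estimator.

El Matouat et al. (2016) multiplied this trace by a general factor $C_n$ to form the class $IC_{cd}$. In their experiments on autoregressions they replaced it by $kn/n_{obs}$, citing El Matouat et al. (2015). This raises a question that does not seem to have been studied: *how many parameters does an incompletely observed autoregression really cost?*

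Estimation from such series goes back to Parzen (1963), Bloomfield (1970), Dunsmuir and Robinson (1981) and Dunsmuir (1983). Rosen and Porat (1986) computed the Cramér–Rao bound of a given ARMA model under periodic missingness. Randomly sampled first order vector autoregressions were studied by Dalle and De Castro (2021), whose bounds involve the effective sample size $np^2$, and by Ruwanpathirana et al. (2026). We know of no result describing how the trace grows with the order.

In this paper, we consider correctly specified Gaussian models and let $n$ tend to infinity first, so that $n_{obs}/n\to p$ and the trace tends to a number $T_k$. Under independent deletion, we find the infimum of $T_k$ over all autoregressions of order at most $k$, and we find the logarithm of its supremum up to absolute constant factors. The supremum is exponential in $k$, however small the missing fraction. The construction behind this result also gives a finite sample lower bound for every order selection rule. Finally, for a fixed series and a mixing pattern in which every lag is observed, we find the limiting cost of one more lag. It is at least $p^{-2}$, whereas the simplified penalty charges $p^{-1}$.

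Section 2 identifies $T_k$. Section 3 contains the three main results, and Section 4 works out examples.

## 2. Missing information in an autoregression

Write $z=e^{i\lambda}$, let $\int$ denote the mean over $\lambda\in[-\pi,\pi]$, and set $\langle u,v\rangle=\int u\bar v$. Let $\mathcal A_k$ be the set of spectral densities

$$f=\sigma^2|\phi(z)|^{-2},\qquad \phi(z)=1-\phi_1z-\dots-\phi_kz^k,$$

where $\phi$ is real and has no zero in the closed unit disc. By the Fejér–Riesz theorem, $f\in\mathcal A_k$ if and only if $1/f$ is a positive cosine polynomial of degree at most $k$. Recall that $\sigma^2=\exp\int\log f$.

Let $(X_t)$ be a centered stationary Gaussian series with covariances $\gamma_h=\int z^hf$. We observe $R_1,\dots,R_n\in\{0,1\}$ and those $X_t$ for which $R_t=1$.

### 2.1 The EM algorithm and the penalty

Let $\hat\theta$ be a stationary point of the exact observed log-likelihood for $\theta=(\phi_1,\dots,\phi_k,\sigma^2)$. Let $I_o$ be the negative Hessian of this log-likelihood. Let $I_{oc}$ be the conditional expectation, given the observations, of the negative Hessian of the complete log-likelihood.

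Up to transposition, the Jacobian of the *EM* map at $\hat\theta$ is $DF_k=I-I_{oc}^{-1}I_o$ (Dempster et al., 1977; Meng and Rubin, 1991). The penalty of $IC_{cd}$ is $C_n\hat T_k$, where

$$\hat T_k=\mathrm{trace}[I_{oc}I_o^{-1}]=k+1+\mathrm{trace}[DF_k(I-DF_k)^{-1}].$$

### 2.2 Asymptotic results

We use three increasingly strong assumptions on the pattern.

**Assumption A1.** The sequence $(R_t)_{t\in\mathbb Z}$ is stationary, ergodic and independent of $(X_t)$. Moreover $p=ER_0<1$ and $p_*=\inf_hE(R_0R_h)>0$.

**Assumption A2.** A1 holds and $(R_t)$ is mixing in the sense of ergodic theory.

**Assumption A3.** A1 holds and the $R_t$ are independent.

Set $\bar p=1-p$, $\beta=\bar p/p$, $\kappa=\max f/\min f$ and $O=\{t:R_t=1\}$.

On $\ell^2(\mathbb Z)$, let $\delta_t$ be the unit vectors and write $\hat y=\sum_t y_tz^t$. Let $L(u)$ be the operator that multiplies $\hat y$ by $u$. Put $S=L(z)$, $\Gamma=L(f)$ and $R=\mathrm{diag}(R_t)$.

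We use the standard trace for stationary random operators (Pastur and Figotin, 1992). Consider uniformly bounded operators $A$, depending on the pattern, such that shifting the pattern conjugates $A$ by $S$. Set

$$\tau(A)=EA_{00},\qquad \|A\|_\tau^2=\tau(A^*A).$$

Stationarity gives $\tau(AB)=\tau(BA)$. The operator $EA$ commutes with $S$, so it equals $L(\mathrm{sym}A)$ for a function $\mathrm{sym}A$. We have $\|\mathrm{sym}A\|\le\|A\|_\tau$ and $\tau(AL(u))=\int u\,\mathrm{sym}A$.

Let $G$ be the inverse of $R\Gamma R$ on $\ell^2(O)$, extended by zero. Then

$$\langle Gv,v\rangle=\sup_{y\in\ell^2(O)}\{2\,\mathrm{Re}\langle y,v\rangle-\langle\Gamma y,y\rangle\}.\tag{1}$$

The operator $\Pi=\Gamma^{1/2}G\Gamma^{1/2}$ is the orthogonal projection onto $\Gamma^{1/2}\ell^2(O)$, and its kernel is $\Gamma^{-1/2}\ell^2(O^c)$. Define

$$w=\mathrm{sym}\,\Pi=f\,\mathrm{sym}\,G,\qquad Ju=\mathrm{sym}(\Pi L(u)\Pi).$$

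The even function $w$ is the transfer function of the optimal interpolator $\Gamma G$, averaged over patterns. The map $J$ extends to a contraction of $L^2$ that commutes with complex conjugation. For bounded real $u$, we have $\langle Ju,u\rangle=\|\Pi L(u)\Pi\|_\tau^2$.

**Lemma 1.** *Under A1, for bounded real even $u$, we have*

(a) *$p/\kappa\le w\le1$ and $\int w=\langle J1,1\rangle=p$;*

(b) *$p_*\kappa^{-2}\|u\|^2\le\langle Ju,u\rangle\le\int wu^2$;*

(c) *$\|u\|^2-\langle Ju,u\rangle\le2\int(1-w)u^2$.*

*Under A3, we also have, almost everywhere,*

$$1+\frac{\beta}{f\int f^{-1}}\ \le\ \frac1w\ \le\ 1+\frac{\beta\gamma_0}{f}.\tag{2}$$

**Proof.** Assertion (a) follows from $G\ge R/\max f$, $\Pi\le I$ and $\tau(\Pi)=\tau(GR\Gamma R)=\tau(R)$.

Put $U=L(u)$ and $B=L(fu)$. Using $G\ge R/\max f$ twice,

$$\langle Ju,u\rangle=\tau(GBGB)\ge\frac{\tau(RBRB)}{(\max f)^2}=\frac{\sum_hE(R_0R_h)B_{0h}^2}{(\max f)^2}\ge\frac{p_*}{\kappa^2}\|u\|^2 .$$

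Also $\|\Pi U\Pi\|_\tau^2\le\|\Pi U\|_\tau^2=\int wu^2$, which proves (b). Splitting $U$ into four blocks gives $\|U\|_\tau^2-\|\Pi U\Pi\|_\tau^2\le2\|(I-\Pi)U\|_\tau^2$, which is (c).

Under A3, $E(R\Gamma R)=p^2\Gamma+p\bar p\gamma_0I$. In (1), take $y=Ry'$ with $y'$ deterministic, take expectations, and optimize over $y'$. This gives $EG\ge(\Gamma+\beta\gamma_0I)^{-1}$, which is the upper bound in (2). Now $I-\Pi$ is the projection associated with the density $1/f$ and the pattern $1-R_t$. The same argument therefore gives $1-w\ge\beta/(\beta+f\int f^{-1})$, which is the lower bound. □

For $f\in\mathcal A_k$, let $V_k$ be the space of products of $f$ with real cosine polynomials of degree at most $k$. The derivatives of $\log f$ with respect to $\theta$ are $2\,\mathrm{Re}(z^j/\phi)$, $1\le j\le k$, and $\sigma^{-2}$. They form a basis of $V_k$. Let $J_k$ be the compression of $J$ to $V_k$, and set

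$$T_k=T_k(f)=\mathrm{trace}\,J_k^{-1}.$$

Call an operator *local* if it is a finite sum of terms $\mathrm{diag}(\alpha_t)S^i$, where $\alpha_t$ is a fixed function of finitely many $R_{t+j}$. Local operators form an algebra. We have $G=R\,F(R\Gamma R)R$ for any continuous $F$ equal to $1/x$ on $[\min f,\max f]$. By the Weierstrass theorem, $G$ and $\Pi$ are therefore limits of local operators in operator norm, uniformly in the pattern.

The following statement is of a classical type (compare Dunsmuir, 1983).

**Theorem 1.** *Assume A1, let $f\in\mathcal A_k$, and let $\hat\theta$ be consistent. As $n\to\infty$, $\hat T_k$ tends to $T_k$ and the eigenvalues of $DF_k$ tend to those of $I-J_k$, in probability.*

**Proof.** Let $u_i=\partial\log f/\partial\theta_i$, and let $B_{i,n}$ be the $n\times n$ Toeplitz matrix of $fu_i$. Let $G_n$ be the inverse covariance matrix of the observed values, extended by zero. Given the pattern, their Fisher information has entries $\frac12\mathrm{trace}[G_nB_{i,n}G_nB_{j,n}]$.

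Approximate $F$ by a polynomial and the symbols by trigonometric polynomials. The errors in operator norm are uniform in $n$. After this replacement, all but a bounded number of the diagonal entries agree with those of the corresponding local operator on $\ell^2(\mathbb Z)$. By the ergodic theorem, the information divided by $n$ tends to $\frac12\langle Ju_i,u_j\rangle$. For complete data the limit is $\frac12\langle u_i,u_j\rangle$.

Each entry of $I_o(\theta)$ and $I_{oc}(\theta)$ has the form $a_n(\theta)+x^TA_n(\theta)x$, where $x$ is the observed vector. Near the true parameter, $a_n/n$, $A_n$ and their first derivatives are bounded in norm, uniformly in $n$ and in the pattern. Indeed, the covariance matrices, their inverses and their derivatives are all uniformly bounded there. Hence replacing $\hat\theta$ by the true value changes these entries by $o_P(n)$.

At the true value, given the pattern, the entries have variance $O(n)$ and their means are the two Fisher informations. Thus $I_{oc}^{-1}I_o$ tends to the matrix of $J_k$ in the basis $(u_i)$. This matrix is invertible by Lemma 1(b). □

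For white noise, $\Pi=R$ and $J\cos(h\lambda)=E(R_0R_h)\cos(h\lambda)$. Hence

$$T_k=\sum_{h=0}^k\frac1{E(R_0R_h)},\quad\text{which equals }\ \frac1p+\frac{k}{p^2}\ \text{ under A3}.\tag{3}$$

## 3. Order selection from incomplete data

### 3.1 The smallest and the largest penalty

**Theorem 2.** *There are absolute constants $a>0$ and $C>1$ such that, under A3, for every $k\ge1$ and every $p\in(0,1)$,*

$$\inf_{f\in\mathcal A_k}T_k(f)=k+\frac1p$$

*and*

$$\max\{p^{-ak},\ C^{-k}p^{-\lceil4k/5\rceil}\}\ \le\ \sup_{f\in\mathcal A_k}T_k(f)\ \le\ (k+1)p^{-(k+1)}.$$

The number $p^{k+1}$ is the probability that a window of length $k+1$ is complete. In the worst case, maximum likelihood thus improves on discarding all incomplete windows by at most a constant factor in the exponent. As $p\to0$, it can save at most about one fifth of the exponent.

The lower bounds rest on two lemmas. The first uses the window of Dolph (1946) to cut a deep notch in the spectrum.

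**Lemma 2.** *Assume A3. Let $q\ge1$, $s=\lceil1/\bar p\rceil$ and $\alpha=1/(16s)$. With $\mathcal C_q$ the Chebyshev polynomial of degree $q$, set*

$$\psi(\lambda)=\frac{\mathcal C_q\big(\cos(\lambda/2)/\cos(\alpha/2)\big)^2}{\mathcal C_q\big(1/\cos(\alpha/2)\big)^2}.$$

*For all sufficiently small $\varepsilon>0$, the density $f=1/(\psi+\varepsilon)\in\mathcal A_q$ satisfies*

$$\eta:=\tau(G)=\int w/f\le24\,e^{-q\bar p/200}.$$

**Proof.** The function $\psi$ is a cosine polynomial of degree $q$, with $0\le\psi\le\psi(0)=1$. Since $1/\cos x\ge\cosh x$ on $[0,\pi/2)$,

$$\psi(\lambda)\le\cosh(q\alpha/2)^{-2}\le4e^{-q\alpha}\qquad(\alpha\le|\lambda|\le\pi).\tag{4}$$

If $y$ is a random vector with $y-\delta_0\in\ell^2(O^c)$, then $\Pi\Gamma^{-1/2}y=\Pi\Gamma^{-1/2}\delta_0$. Hence

$$\eta=E\|\Pi\Gamma^{-1/2}\delta_0\|^2\le E\int|\hat y|^2(\psi+\varepsilon).\tag{5}$$

Put $N=\lfloor q\alpha/7\rfloor$. Let $x_0=0$, and let $x_i$ be the first missing time not smaller than $x_{i-1}+s$. Take

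$$y=\delta_0-\sum_{i=1}^Nl_i\delta_{x_i},\qquad l_i=\prod_{1\le j\le N,\ j\ne i}\frac{x_j}{x_j-x_i},\qquad Z=\frac{(x_N/s)^N}{N!}\ge1,$$

with $Z=1$ if $N=0$. Then $\hat y(\lambda)$ is the error at $0$ of Lagrange interpolation of $x\mapsto e^{i\lambda x}$ at $x_1,\dots,x_N$. The Hermite–Genocchi formula gives $|\hat y(\lambda)|\le(s|\lambda|)^NZ$. Since $|x_j-x_i|\ge s|j-i|$, we also have $|l_i|\le\binom NiZ$, so that $|\hat y|\le2^NZ$.

The variables $x_i-x_{i-1}-s$ are independent and geometric, and $P((x_1-s)/s>x)\le e^{-x}$. Hence $Ee^{x_1/(2s)}\le2e^{1/2}<4$. From $Z\le4^Ne^{x_N/(4s)}$ we get $EZ^2\le64^N$.

Consequently $E|\hat y|^2\le4^{-N}$ on $[-\alpha,\alpha]$, and $E|\hat y|^2\le256^N$ everywhere. By (4), (5) and $e^7>1024$,

$$\eta\le4^{-N}+256^N(4e^{-7N}+\varepsilon)\le6\cdot4^{-N}$$

for small $\varepsilon$. Finally $\alpha\ge\bar p/32$, so $N\ge q\bar p/224-1$, and $(\log4)/224>1/200$. □

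The second lemma uses a multiple root close to $1$. Its proof adapts the interpolation scheme of Favard (1940) and de Boor (1975), and uses two classical facts.

- A polynomial $P$ of degree at most $d$ on an interval of length $h$ satisfies $\sup|P^{(m)}|\le(2d^2/h)^m\sup|P|/m!$. This follows from V. Markov's inequality (Borwein and Erdélyi, 1995).
- A divided difference at distinct integers is a convex combination of divided differences of the same order at consecutive integers (de Boor, 2005).

Below, $C$ is an absolute constant that may change from line to line.

**Lemma 3.** *Assume A3. Let $k\ge3$, $m=\lceil4k/5\rceil-1$ and $r=k-m$. For $f=|1-\rho z|^{-2m}$ and $u=|1-z|^{2r}\in V_k$,*

$$\limsup_{\rho\uparrow1}\,\langle Ju,u\rangle\le C^kp^{m+1}.$$

**Proof.** Put $\nu=m-r$ and $\Delta=I-S$. We have $r\ge1$, $\nu\ge1$ and $1\le4r-m\le5$. Enumerate $O$ as $\dots<t_i<t_{i+1}<\dots$ and put $h_i=t_{i+m}-t_i$.

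*First step: interpolation.* For $t\in\mathbb Z$, define

$$g_t(x)=\binom{x-t+\nu-1}{\nu-1}\mathbf 1_{\{x\ge t\}},\qquad x\in\mathbb Z.$$

Then $\Delta^{\nu-1}g_t=\mathbf 1_{\{x\ge t\}}$ and $\Delta^mg_t=\Delta^r\delta_t$. Let $d_i(t)$ be the divided difference of $g_t$ at $t_i,\dots,t_{i+m}$. It vanishes unless $t_i<t\le t_{i+m}$. With $H$ the Beta$(m,m)$ distribution function, set

$$B_i(x)=H\Big(\frac{x-t_i}{h_i}\Big)\,h_i\prod_{l=1}^{m-1}(x-t_{i+l}),\qquad y_t=\sum_id_i(t)B_i .$$

Let $P_i$ be the polynomial of degree less than $m$ that interpolates $g_t$ at $t_i,\dots,t_{i+m-1}$. Then

$$P_{i+1}-P_i=d_i(t)\,h_i\prod_{l=1}^{m-1}(x-t_{i+l}).$$

Telescoping gives $y_t(t_j)=P_{j-m+1}(t_j)=g_t(t_j)$, and also $y_t(x)=g_t(x)$ for large $|x|$. So $y_t-g_t$, viewed as a sequence, has finite support contained in $O^c$.

*Second step: comparison of Gram matrices.* Conjugate $\Pi$ by the unitary operator $L\big((1-\rho z)^m/|1-\rho z|^m\big)$. This gives a projection $\Pi'$ with kernel $(I-\rho S)^m\ell^2(O^c)$, and

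$$\langle Ju,u\rangle=\tau(M^2),\qquad M=(\Delta^r)^*\Pi'\Delta^r .$$

Set $Y_t^\rho=\Delta^r\delta_t+(I-\rho S)^m(y_t-g_t)$. Then $M_{st}=\langle\Pi'Y_s^\rho,\Pi'Y_t^\rho\rangle$. The positive semidefinite matrix $(M_{st})_{1\le s,t\le n}$ is therefore dominated by the Gram matrix of $Y_1^\rho,\dots,Y_n^\rho$, and its Frobenius norm is no larger. Taking expectations, dividing by $n$ and letting $n\to\infty$, we obtain

$$\langle Ju,u\rangle\le E\sum_t\langle Y_0^\rho,Y_t^\rho\rangle^2.$$

The right-hand side is a polynomial in $\rho$ with finite coefficients. Indeed, the supports and entries involved are polynomially bounded in a fixed number of gaps around $0$, and these gaps have all moments. It thus suffices to bound it at $\rho=1$, where

$$Y_t^1=\Delta^my_t=\sum_id_i(t)b_i,\qquad b_i=\Delta^mB_i .$$

The vector $b_i$ is supported in $(t_i,t_{i+m}+m)$. Hence $\langle b_i,b_j\rangle=\langle d_i,d_j\rangle=0$ when $|i-j|\ge2m$.

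Let $W=\sum_ib_id_i^T$, the sum being over those $i$ for which $(t_i,t_{i+m}]$ meets $[1,n]$. Expanding the trace and applying the arithmetic–geometric mean inequality gives

$$\sum_{s,t=1}^n\langle Y_s^1,Y_t^1\rangle^2\le\mathrm{trace}[(W^TW)^2]\le(4m)^3\sum_i\|b_i\|^4\|d_i\|^4 .$$

At most $m$ of these indices have $t_i\le0$, and they contribute $O(1)$ in expectation. Therefore

$$\limsup_{\rho\uparrow1}\,\langle Ju,u\rangle\le(4m)^3\,p\,E\big(\|b\|^4\|d\|^4\big),\tag{6}$$

where $b$ and $d$ are built from $m$ independent gaps with law $p\bar p^{\,x-1}$, $x\ge1$. Let $h$ be the sum of these gaps.

*Third step: the moment.* On $[t_i,t_{i+m}]$, $B_i$ is a polynomial of degree at most $3m$, bounded by $h_i^m$. It is of class $C^{m-1}$ on $\mathbb R$, and its $m$th derivative vanishes outside this interval. By Markov's inequality, the entries of $b_i$ are bounded by $\sup|B_i^{(m)}|\le(18em)^m$. At most $2h_i$ of them are nonzero, so

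$$\|b\|^2\le C^mm^{2m}h .$$

The divided differences of $g_t$ of order $\nu-1$ lie in $[0,1/(\nu-1)!]$. Consider one of order $\nu$, at knots spanning a length $x$. It is bounded by $1/((\nu-1)!\,x)$ and is nonzero for at most $x$ values of $t$. Its $\ell^2$ norm in $t$ is thus at most $x^{-1/2}/(\nu-1)!$.

Apply the recursion for divided differences $r$ times. This writes $d$ as a sum of $2^r$ vectors, each of norm at most

$$\frac{x_\nu^{-1/2}\,(x_{\nu+1}\cdots x_m)^{-1}}{(\nu-1)!}.$$

Here $x_\nu<\dots<x_m=h$ are the spans of nested sets of consecutive knots, and $x_j$ is a sum of $j$ gaps. For each of the $2^r$ terms, given values of these spans have probability at most $p^mx_\nu^{\nu-1}/(\nu-1)!$. It follows that

$$E\big(\|b\|^4\|d\|^4\big)\le\frac{C^mm^{4m}p^m}{(\nu-1)!^{\,5}}\sum_{1\le x_\nu<\dots<x_m}x_\nu^{\nu-3}\,(x_{\nu+1}\cdots x_m)^{-4}\,x_m^2 .$$

Sum successively over $x_m,\dots,x_{\nu+1}$, using $\sum_{x>y}x^{-j-1}\le y^{-j}/j$ for $j=1,4,\dots,3r-2$. The sum is then at most

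$$\frac1{r!}\sum_{x\ge1}x^{m-4r-1}\le\frac2{r!}.$$

This is where $m<4r$, and hence the fraction $4/5$, is needed.

Since $1/j!\le e^mm^{-j}$, the moment is at most $C^mp^mm^{4r-m+5}\le C^mp^mm^{10}$. Substituting in (6) completes the proof. □

**Proof of Theorem 2.** *The infimum.* The $k+1$ eigenvalues of $J_k$ lie in $(0,1]$, and the smallest is at most $\langle J1,1\rangle=p$. Hence $T_k\ge k+1/p$.

Now take $\phi=1-\rho z^k$ and $\sigma^2=1$, so that $\gamma_0=(1-\rho^2)^{-1}$ and $\gamma_h=0$ for $0<h<k$. The elements of $V_k$ orthogonal to $1$ are the functions $u=2\,\mathrm{Re}(\sum_{j=1}^k\xi_jz^j/\phi)$, $\xi\in\mathbb R^k$. They satisfy $\|u\|^2=2\gamma_0|\xi|^2$ and $u^2\le4k|\xi|^2f$. By Lemma 1(c) and (2),

$$\|u\|^2-\langle Ju,u\rangle\le4k\|u\|^2\int\frac{\beta f}{f+\beta\gamma_0}.$$

The integral tends to $0$ as $\rho\uparrow1$, by dominated convergence. Since $I-J_k\ge0$, the off-diagonal terms $\langle Ju,1\rangle/\|u\|$ tend to $0$ as well. So the eigenvalues of $J_k$ tend to $p,1,\dots,1$.

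*The upper bound.* Fix $u\in V_k$ and condition on the pattern. The Fisher information in direction $u$ is the sum, over observed $t$, of the information in the law of $X_t$ given the earlier observations. If $t-k,\dots,t$ are all observed, this law is the autoregressive transition, whose information is $\|u\|^2/2$. Such times have frequency $p^{k+1}$. Hence $J_k\ge p^{k+1}I$.

*The lower bounds.* For every nonzero $u\in V_k$, we have $T_k\ge\|u\|^2/\langle Ju,u\rangle$. In Lemma 3, $\|u\|\ge\int u\ge1$. This gives the bound $C^{-k}p^{-\lceil4k/5\rceil}$ for $k\ge3$, and (3) gives it for $k\le2$. Put $p_0=C^{-10/3}$.

First case: $p\le p_0$. The bound just proved is at least $p^{-k/2}$.

Second case: $p>p_0$. For $k\ge2$, apply Lemma 2 with $q=\lfloor k/2\rfloor\ge k/3$, and take $u=\psi\in V_k$. Then $\langle Ju,u\rangle\le\int w\psi^2\le\eta$. The Cauchy–Schwarz inequality for the Fourier coefficients gives $\|\psi\|^2\ge\psi(0)^2/(2q+1)$. So $T_k\ge1/((k+1)\eta)$. As $T_k\ge k+1\ge3$, we get

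$$T_k^5\ge27/\eta\ge e^{k\bar p/600}.$$

The inequality $T_k^5\ge e^{k\bar p/600}$ also holds for $k=1$, since $T_1\ge2$. Finally $\bar p\ge p_0\log(1/p)$, so $a=p_0/3000$ works in both cases. □

By Lemma 1(b), $T_k\le(k+1)\kappa^2/p^2$ under A3. An exponential penalty therefore requires a spectrum whose dynamic range $\kappa$ is exponentially large.

### 3.2 A lower bound for every selection rule

The next result holds for every sample size and involves no particular criterion.

**Theorem 3.** *Assume A3. There is $b>0$, depending only on $p$, such that for every $q\ge1$ there are Gaussian autoregressions $f_0$ of order $q$ and $f_1$ of order $2q$ with the following properties.*

(a) *Under $f_1$, the mean squared error of the best predictor based on $q$ lags is at least $e^{bq}/6$ times that of the best predictor based on $2q$ lags.*

(b) *From $2q+1$ consecutive values, $f_0$ can be tested against $f_1$ with both error probabilities at most $e^{-bq/4}$.*

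(c) *Every order estimate $\hat k$ computed from an incomplete series of length $n$ satisfies*

$$P_{f_0}(\hat k>q)+P_{f_1}(\hat k\le q)\ \ge\ 1-\sqrt{6n}\;e^{-q(1-p)/800}.$$

**Proof.** With $\psi$ and $\alpha$ as in Lemma 2 and $\varepsilon$ small, set

$$K=e^{q\bar p/800},\qquad f_0=\frac1{\psi+\varepsilon},\qquad f_1=\frac{f_0}{1+K\psi}.$$

Their reciprocals are cosine polynomials of degrees $q$ and $2q$. Let $\sigma_0^2$ and $\sigma_1^2$ be their innovation variances.

The zeros of $\mathcal C_q$ are real, simple and symmetric about $0$. Hence $\psi=\mu|A_0(z)|^2$, where $A_0$ has degree $q$, has $q$ distinct zeros on the unit circle, and satisfies $A_0(0)=1$. Here $\mu=\exp\int\log\psi$. For the same reason,

$$\psi(\lambda)=\prod_{j=1}^q\frac{\cos\lambda-c_j}{1-c_j},\qquad c_j\in[-1,\cos\alpha].$$

So $\psi\ge\big((\cos\lambda-\cos\alpha)/(1-\cos\alpha)\big)^q$ on $[-\alpha,\alpha]$. Thus $\psi\ge K^{-1/2}$ on an interval that depends only on $p$. For some $b=b(p)>0$, it follows that

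$$\sigma_0^2/\sigma_1^2=\exp\int\log(1+K\psi)\ge e^{bq},\qquad\sigma_0^2\le1/\mu .\tag{7}$$

(a) The prediction error from $q$ lags is $v_\varepsilon=\min\int|A|^2f_1$, over polynomials $A$ of degree at most $q$ with $A(0)=1$. The choice $A=A_0$ gives $v_\varepsilon\le1/\mu$. Since $f_1$ is bounded below uniformly in small $\varepsilon$, the minimizers remain bounded as $\varepsilon\downarrow0$.

By Fatou's lemma, any limit point $A$ satisfies $\int|A|^2/\psi<\infty$. It must then vanish at every zero of $A_0$, so it equals $A_0$. By (4), $K\psi\le4$ outside $[-\alpha,\alpha]$. Fatou's lemma now gives

$$\liminf_{\varepsilon\downarrow0}v_\varepsilon\ge\frac1\mu\int\frac1{1+K\psi}\ge\frac{1-\alpha/\pi}{5\mu}>\frac1{6\mu}.$$

Together with (7), this proves (a) for small $\varepsilon$.

(b) Apply the autoregressive filter of $f_1$ to the $2q+1$ values. The result is a centered Gaussian variable, with variance $\sigma_1^2$ under $f_1$ and at least $\sigma_0^2$ under $f_0$. Choose $f_1$ when its absolute value is at most $\sqrt{\sigma_0\sigma_1}$. Both error probabilities are at most $\sqrt{\sigma_1/\sigma_0}\le e^{-bq/4}$.

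(c) Given the pattern, let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of the observed values, and let $x_j$ be the eigenvalues of $I-\Sigma_0^{-1}\Sigma_1$. We have $f_0/(1+K)\le f_1\le f_0$ and $f_0-f_1\le K$. Hence $0\le x_j\le K/(1+K)$ and

$$\sum_jx_j\le K\,\mathrm{trace}\,\Sigma_0^{-1}\le K\sum_{t=1}^nG_{tt}.$$

Here $G$ is associated with $f_0$, and the last inequality follows from (1). The conditional Kullback–Leibler divergence is

$$\frac12\sum_j\{-x_j-\log(1-x_j)\}\le\frac12\sum_j\frac{x_j^2}{1-x_j}\le\frac{K^2}2\sum_{t=1}^nG_{tt}.$$

By Lemma 2, its expectation is at most $nK^2\eta/2\le12ne^{-q\bar p/400}$. The pattern has the same law under both models, so Pinsker's inequality bounds the total variation distance by $\sqrt{6n}\,e^{-q\bar p/800}$. □

### 3.3 The penalty for an additional lag

We now fix the series and let the candidate order grow.

**Theorem 4.** *Let $f\in\mathcal A_q$ be fixed, and set $c=\int w^{-2}$.*

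(a) *Under A1, $\ \liminf_{k\to\infty}T_k/k\ge c\ge p^{-2}$.*

(b) *Under A2, $\ T_k-T_{k-1}\to c$. Moreover, the empirical distribution of the eigenvalues of $I-J_k$ converges to the law of $1-w(\Lambda)^2$, where $\Lambda$ is uniform on $[-\pi,\pi]$.*

(c) *Under A3, with the inverse autocorrelations $\tilde\rho_h=\int z^hf^{-1}/\int f^{-1}$,*

$$\frac1{p^2}+2\beta^2\sum_{h=1}^q\tilde\rho_h^2\ \le\ c\ \le\ \int\Big(1+\frac{\beta\gamma_0}f\Big)^2.$$

*In particular, under A3, $c=p^{-2}$ if and only if the series is white noise.*

**Proof.** *First step: long lags decouple.* For $\xi\in L^2$, put $D_h\xi=z^{-h}J(z^h\xi)$. We claim that the sequence $(D_h\xi)_{h\ge1}$ is relatively compact in $L^2$. We also claim that it tends to $w^2\xi$, in the Cesàro sense under A1 and in the ordinary sense under A2.

As $\|D_h\|\le1$, we may take $\xi$ continuous. Then $D_h\xi=\mathrm{sym}(S^{-h}AS^hB)$, where $A=\Pi$ and $B=L(\xi)\Pi$ are uniform limits of local operators. For $A=\mathrm{diag}(\alpha_t)S^i$ and $B=\mathrm{diag}(\alpha'_t)S^j$, this symbol equals $E(\alpha_{h+i}\alpha'_0)z^{i+j}$. It stays in a bounded subset of a one-dimensional space. By ergodicity or mixing, it tends in the stated sense to $\mathrm{sym}A\cdot\mathrm{sym}B$. Linearity and approximation prove both claims.

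*Second step: a basis.* Put $\chi=\bar\phi/\phi$ and $e_h=\sqrt2\,\mathrm{Re}(z^h\chi)$. For $h>q$, we have $e_h\in V_h$, because $z^h\chi=z^h\bar\phi^2f/\sigma^2$.

Let $P$ be a cosine polynomial of degree less than $h$. The functions $z^h\chi Pf=\sigma^2z^hP/\phi^2$ and $z^{2h}\chi^2$ extend analytically to the disc and vanish at $0$, so their integrals are zero. Hence $e_h$ is a unit vector orthogonal to $V_{h-1}$.

For $\xi=\sum_j\xi_jz^j\in L^2$ with real coefficients, set

$$E_h(\xi)=\sqrt2\,\mathrm{Re}(z^h\chi\xi)=\sum_j\xi_je_{h+j}.$$

Then $\|E_h(\xi)\|\le\sqrt2\|\xi\|$.

*Proof of* (a). Let $\xi$ be a cosine polynomial of degree $d$. For $q+d<h\le k-d$, the vector $v_h=E_h(\xi)$ lies in $V_k$. Therefore

$$\langle J_k^{-1}e_h,e_h\rangle\ge2\langle e_h,v_h\rangle-\langle Jv_h,v_h\rangle=2\int\xi-\langle Jv_h,v_h\rangle .$$

Moreover,

$$\langle Jv_h,v_h\rangle=\mathrm{Re}\int\overline{\chi\xi}\,D_h(\chi\xi)+\mathrm{Re}\int z^{2h}\chi\xi\,D_h(\chi\xi).$$

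The first term has Cesàro limit $\int w^2\xi^2$. The second tends to $0$, by relative compactness and the Riemann–Lebesgue lemma. Summing over $h$ gives $\liminf T_k/k\ge\int(2\xi-w^2\xi^2)$. Letting $\xi\to w^{-2}$ in $L^2$ gives the first inequality. Jensen's inequality and $\int w=p$ give the second.

*Proof of* (b). We follow the finite section method for Wiener–Hopf equations (Baxter, 1963). Let $P_k$ be the projection onto $V_k$, and let $\xi_-=\sum_{j\le0}\xi_jz^j$. As $k\to\infty$,

$$JE_k(\xi)-E_k(w^2\xi)\to0,\qquad P_kE_k(\xi)-E_k(\xi_-)\to0,\qquad\langle E_k(\xi),E_k(\xi')\rangle\to\langle\xi,\xi'\rangle.\tag{8}$$

The first limit comes from the first step. For trigonometric polynomials, the other two are equalities once $k$ is large. They extend to general $\xi,\xi'$ by density.

Let $g$ be the outer function with $|g|=w$ whose constant coefficient $g_0$ is positive. Its coefficients are real since $w$ is even, and $g$ and $1/g$ are bounded by Lemma 1(a). Take $\xi=1/\bar g$. Then $\xi_-=\xi$ and $w^2\xi=g$, so (8) yields

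$$J_kP_kE_k(\xi)=g_0e_k+o(1).$$

The inverses $J_k^{-1}$ are uniformly bounded by Lemma 1(b). Hence $x_k:=J_k^{-1}e_k=E_k(\xi)/g_0+o(1)$. The formula for the inverse of a bordered matrix now gives

$$T_k-T_{k-1}=\frac{\|x_k\|^2}{\langle x_k,e_k\rangle}\longrightarrow\frac{g_0^{-2}\int w^{-2}}{g_0^{-2}}=c .$$

Next take $\xi=1$ in (8). It shows that $(\langle Je_h,e_l\rangle)_{q<h,l\le k}$ differs from the Toeplitz matrix of $w^2$ by $o(k)$ in squared Frobenius norm. By Szegő's theorem, the eigenvalues of the latter are asymptotically distributed as $w(\Lambda)^2$ (Grenander and Szegő, 1958). The Hoffman–Wielandt inequality transfers this limit to the former. By interlacing, the remaining $q+1$ dimensions do not affect it.

*Proof of* (c). Square (2), integrate, and use Parseval's identity together with $(1+\beta)^2=p^{-2}$. All the $\tilde\rho_h$ with $h\ge1$ vanish only when $f$ is constant, and in that case $w=p$. □

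## 4. Numerical examples

The values below come from the formulas of Section 3, without simulation.

### 4.1 A second order autoregression

El Matouat et al. (2016) simulate $X_t=1.4X_{t-1}-0.49X_{t-2}+\varepsilon_t$. Here $\tilde\rho_1=-2.086/3.2001$ and $\tilde\rho_2=0.49/3.2001$. Under A3, Theorem 4(c) gives $c\ge p^{-2}+0.8967\beta^2$.

**Table 1.** Penalty for one additional lag at large orders.

| Missing fraction | 10% | 20% | 30% | 40% |
|---|---|---|---|---|
| Simplified value $1/p$ | 1.111 | 1.250 | 1.429 | 1.667 |
| Lower bound for $c$ | 1.245 | 1.618 | 2.205 | 3.176 |

With 40% of the values missing, the limiting cost of a lag is at least 1.9 times the simplified one.

### 4.2 A first order autoregression

Assume A3, and let $X$ be an $AR(1)$ series with coefficient $\rho$ and unit variance. The observed values form a Markov chain. Two successive observed times $t$ and $t+d$ contribute $|v_{t+d}-\rho^dv_t|^2/(1-\rho^{2d})$ to $\langle Gv,v\rangle$. Such a pair occurs with probability $p^2\bar p^{\,d-1}$. Hence

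$$w=p^2\sum_{d\ge1}\bar p^{\,d-1}\,\frac{|1+\rho z+\dots+(\rho z)^{d-1}|^2}{1+\rho^2+\dots+\rho^{2(d-1)}} .$$

The series converges uniformly in $\rho$ and $\lambda$, and $w\ge p^2$. As $\rho\uparrow1$, its sum tends to $\log(1+y)/y$, where $y=2\bar p(1-\cos\lambda)/p^2$. Thus

$$c\longrightarrow\int\frac{y^2}{\log^2(1+y)}.$$

For $p=1/2$ this limit is about $6.65$. White noise gives $4$, and the simplified penalty gives $2$.

### 4.3 A periodic pattern

Delete every third value of a white noise, with a uniformly random phase. Then A1 holds with $p=2/3$. By (3), the increments of $T_k$ cycle through $3,3,3/2$. Hence $T_k/k\to5/2$, whereas $c=9/4$. So Assumption A2 cannot be weakened to A1 in Theorem 4(b).

## 5. Conclusion

We examined the trace penalty of *EM*-based criteria for correctly specified Gaussian autoregressions. It is not a function of $k$ and $n/n_{obs}$ alone. For a fixed series and a mixing pattern in which every lag is observed, an additional lag eventually costs $\int w^{-2}\ge p^{-2}$. Under independent deletion, the penalty at order $k$ ranges from $k+1/p$ to a quantity exponential in $k$, and in the worst case every selection rule needs an exponentially long series. The constants in the exponents were not optimized. The exact worst case exponent remains open: as $p\to0$, we have shown only that it lies between $\lceil4k/5\rceil$ and $k+1$.
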